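\documentclass[aps,pre,onecolumn,amsmath,amssymb,nofootinbib,10pt]{revtex4-1}
\usepackage{amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Linear stability of synchronization under fast switching:\\ averaging is exact for nondegenerate random switching and can fail for periodic switching}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A rapidly switching network is commonly taken to synchronize if and only if its time average does. Fast-switching theorems support the ``if'' part. We study the converse, at the level of linear stability, for identical oscillators on a directed hypergraph of fixed size, and find that it depends on how the hypergraph switches. For random switching that averages at a polynomial rate and satisfies a nondegeneracy condition, we prove that every transverse Lyapunov exponent converges in mean to its value on the averaged hypergraph. The synchronous motion may be any ergodic motion on a compact set, including a chaotic one, and no balance, commutativity or hyperbolicity is assumed. The result covers irreducible Markov switching, independent blinking, and periodic switching with arbitrarily small independent timing jitter. For exactly periodic switching the converse is false. We construct a smooth, high-dimensional oscillator whose synchronous state is linearly stable whenever a directed seven-node hyperring is reversed periodically, with equal time in each direction, at any sufficiently high rate. The same state is unstable on the averaged hyperring, and on every static hypergraph of the same size, order and total weight. An arbitrarily small jitter brings the instability back at high rates.
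\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Whether identical oscillators can follow a common trajectory depends on their own dynamics and on the structure that couples them. On a static network the Master Stability Function (MSF) separates these two ingredients~\cite{PC}: global synchronization is linearly stable when a Lyapunov exponent, regarded as a function of a complex parameter, is negative at all the transverse eigenvalues of the Laplacian. The method extends to directed hypergraphs in which a group of nodes acts on a single head~\cite{Gallo}.

When the structure changes in time, the basic tool is averaging~\cite{review}. Belykh, Belykh and Hasler used it for randomly blinking links~\cite{BBH}. Stilwell, Bollt and Roberson proved that uniform exponential stability passes from the averaged network to the switching one when the switching is fast enough~\cite{SBR}. Segnou, Carletti and Ghosh recently extended this theorem to periodic, balanced, directed hypergraphs with nonlinear coupling, and listed stochastic switching among the open questions~\cite{SCG}.

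These results are sufficient conditions. In practice the criterion is read as an equivalence, and it is applied to chaotic oscillators through the sign of the MSF. This reading underlies the conclusion that temporal networks cannot outperform the best static ones in the fast limit~\cite{ZS}. It is also the reason why synchronization with an unstable average is sought at intermediate rates, in ``windows of opportunity''~\cite{JB,JBPB}. What the reading requires is that the transverse exponent of the switching network converge to that of the average.

Closeness of solutions over finite times does not give this convergence. Lyapunov exponents are discontinuous: a small perturbation that occasionally sends the expanding direction onto the contracting one can lower them by a fixed amount~\cite{Kifer,Bochi,WY}. Ledrappier and Young proved that absolutely continuous noise on all matrix entries prevents this~\cite{LY}; see also Ref.~\cite{FGQ}. Switching is not such a noise. It acts along a few matrix directions, it may take finitely many values, and its mean effect on the propagator is not zero. Convergence under fast switching is known for irreducible cooperative systems~\cite{BLSS}, and expansions in the switching rate are known for classes of Markov-modulated equations~\cite{MS}. For general constant matrices, Chitour, Mazanti, Monmarch\'e and Sigalotti obtained convergence under an additional assumption~\cite{CMMS}. We know of no general result along a chaotic synchronous trajectory.

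We prove two theorems. Theorem~\ref{thm:random} states that all the transverse exponents converge in mean, over any ergodic synchronous motion on a compact set, under two conditions on the switching: polynomial averaging and nondegenerate randomness. For such switching, the MSF of the average decides both linear stability and linear instability, apart from the marginal case. Theorem~\ref{thm:periodic} shows that randomness cannot be dropped. For a suitable $C^\infty$ oscillator, periodic reversal of a directed hyperring is stabilizing at \emph{every} sufficiently high rate, although the average is unstable. A window of opportunity can therefore extend to infinite frequency. Both theorems concern linear stability at fixed network size.

\section{The general framework}
\label{sec:framework}

We use the model of Ref.~\cite{SCG}. There are $N$ identical units with states $\bm x_\ell\in\R^n$, coupled through a directed hypergraph whose hyperedges have one head and $d$ tail nodes:
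\begin{equation}
\label{eq:model}
\dot{\bm x}_\ell=\mathbf f(\bm x_\ell)+\mu\sum_{j_1,\dots,j_d}\mathbf A_{\ell j_1\cdots j_d}(t/\eps)
\big[\mathbf h(\bm x_{j_1},\dots,\bm x_{j_d})-\mathbf h(\bm x_\ell,\dots,\bm x_\ell)\big].
\end{equation}
The tensor $\mathbf A$ is symmetric in the tail indices, and $\mathbf f,\mathbf h$ are of class $C^2$. Ordinary networks correspond to $d=1$. The generalized Laplacian $\mathbf L$ has off-diagonal entries $\mathbf L_{\ell j}=\sum_{j_2,\dots,j_d}\mathbf A_{\ell jj_2\cdots j_d}$ and zero row sums.

Let $\varphi_t$ be the flow of $\mathbf f$ on a compact invariant set $X$, and let $m$ be an ergodic invariant probability measure on $X$. The synchronous solution is $\varphi_t x$, where $x$ has law $m$ and is independent of the switching. Write $\mathbf J_0$ for the Jacobian of $\mathbf f$ and $\mathbf J_h$ for that of $\bm x\mapsto\mathbf h(\bm x,\dots,\bm x)$. Since $\mathbf L$ annihilates constant vectors, it induces a matrix $\mathbf L_\perp$ on $\R^N$ modulo constants, whether or not the hypergraph is balanced. Transverse perturbations obey
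\begin{equation}
\label{eq:transverse}
\dot z=\big[\mathbf I_{N-1}\otimes\mathbf J_0(\varphi_tx)+\mu\,\mathbf L_\perp(t/\eps)\otimes\mathbf J_h(\varphi_tx)\big]z,
\qquad z\in\R^{n(N-1)}.
\end{equation}

We describe the switching by a stationary Markov process $Y_t$ in a Polish space, with right-continuous paths having left limits. The tensor $\mathbf A(t)$ is a bounded measurable function of $Y_t$. The weights themselves need not be Markovian, since $Y_t$ can contain a clock or other hidden variables. Put $\langle\mathbf L\rangle=\E\,\mathbf L(t)$ and write
\begin{equation}
\mathbf L(t)=\langle\mathbf L\rangle+\sum_{a=1}^r\xi_a(t)\mathbf K_a ,
\end{equation}
where the $\mathbf K_a$ form a basis of the smallest linear space containing $\mathbf L(t)-\langle\mathbf L\rangle$ almost surely. The signal $\xi(t)\in\R^r$ is bounded and has mean zero. We shall use two hypotheses.
\begin{itemize}
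\item[(H1)] \emph{Polynomial averaging.} There are $C>0$ and $\beta\in(0,1]$ such that $\E\big|\int_0^t\xi(s)\,ds\big|\le Ct^{1-\beta}$ for all $t>0$.
\item[(H2)] \emph{Nondegenerate randomness.} The conditional covariance matrix
$\Sigma_w=\operatorname{Cov}\big(\int_0^w\xi(s)\,ds\,\big|\,Y_0,Y_w\big)$
is nonsingular with probability tending to one as $w\to\infty$.
\end{itemize}
Hypothesis (H2) says that the coupling accumulated over a long window remains uncertain when the driver is known at both ends. The following protocols satisfy both hypotheses, as we check in Appendix~\ref{app:examples}.
\begin{itemize}
\item \emph{Markov switching:} the configuration follows an irreducible continuous-time Markov chain on a finite set.
\item \emph{Blinking:} a new configuration is drawn independently, from a fixed law with bounded weights, at each tick of a clock.
\item \emph{Jittered periodic switching:} finitely many configurations are visited in a fixed order in each period. The switching times inside a period have a joint density and are drawn independently for each period. The density may be arbitrarily concentrated.
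\end{itemize}
The clock in the last two protocols has a uniformly random phase. Exactly periodic switching with a uniformly random phase satisfies (H1) with $\beta=1$, but it has $\Sigma_w=0$.

Denote by $\lambda_1(\eps)\ge\lambda_2(\eps)\ge\cdots$ the Lyapunov exponents of Eq.~\eqref{eq:transverse}. They exist almost surely by the multiplicative ergodic theorem. They may be random, because a clock can resonate with the oscillator. Let $\bar\lambda_1\ge\bar\lambda_2\ge\cdots$ be the exponents obtained with $\langle\mathbf L\rangle$ in place of $\mathbf L(t/\eps)$. The exponents of a block-triangular system are those of its diagonal blocks, so a Schur decomposition gives
\begin{equation}
\label{eq:msf}
\bar\lambda_1=\max_{2\le k\le N}\mathcal M(\Lambda_k).
\end{equation}
Here $\Lambda_2,\dots,\Lambda_N$ are the eigenvalues of $\langle\mathbf L\rangle_\perp$, and the MSF $\mathcal M(\Lambda)$ is the top exponent of $\dot\zeta=[\mathbf J_0+\mu\Lambda\mathbf J_h](\varphi_tx)\,\zeta$.

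The main work is contained in the following lemma on linear systems, proved in Appendix~\ref{app:lemma}.

\begin{lemma}
\label{lem:main}
Let $\mathbf J,\mathbf B_1,\dots,\mathbf B_r$ be continuous real square matrix functions on $X$, and suppose that $t\mapsto\mathbf B_a(\varphi_tx)$ is Lipschitz, uniformly in $x$. Let $\lambda(\eps)$ be the top Lyapunov exponent of
\begin{equation}
\label{eq:linear}
\dot z=\Big[\mathbf J(\varphi_tx)+\sum_{a=1}^r\xi_a(t/\eps)\,\mathbf B_a(\varphi_tx)\Big]z,
\end{equation}
and let $\lambda$ be the top exponent of $\dot z=\mathbf J(\varphi_tx)z$. Under \emph{(H1)}, $\E[(\lambda(\eps)-\lambda)_+]\to0$ as $\eps\to0$. Under \emph{(H1)} and \emph{(H2)}, $\E|\lambda(\eps)-\lambda|\to0$.
\end{lemma}

The first assertion is a routine semicontinuity argument. The second has to exclude that the switching holds a perturbation close to the slower directions of the averaged system. Those directions that no signal can move out of the slower space form an invariant subspace, which we factor out. Every other direction can be moved out by resampling the signal in finitely many windows of length $O(\eps)$. The displacement is only a power of $\eps$, but the averaged dynamics amplifies it in a time $O(\log(1/\eps))$, and over such times the averaged dynamics is seldom disrupted.

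\begin{theorem}
\label{thm:random}
Consider Eq.~\eqref{eq:model} in the setting above, and assume \emph{(H1)}.
\begin{itemize}
\item[\emph{(a)}] If $\max_k\mathcal M(\Lambda_k)<0$, then $\Prob(\lambda_1(\eps)<0)\to1$ as $\eps\to0$.
\item[\emph{(b)}] If \emph{(H2)} also holds, then
\begin{equation}
\lim_{\eps\to0}\E\,|\lambda_i(\eps)-\bar\lambda_i|=0,\qquad i=1,\dots,n(N-1).
\end{equation}
In particular, if $\max_k\mathcal M(\Lambda_k)>0$, then $\Prob(\lambda_1(\eps)>0)\to1$.
\end{itemize}
For irreducible finite-state Markov switching the exponents are nonrandom. In that case, if $\max_k\mathcal M(\Lambda_k)\ne0$, there is $\eps^*>0$ such that $\lambda_1(\eps)$ has the same sign as this maximum for every $\eps\in(0,\eps^*)$.
\end{theorem}

\begin{proof}
Equation~\eqref{eq:transverse} has the form~\eqref{eq:linear} with $\mathbf B_a=\mu(\mathbf K_a)_\perp\otimes\mathbf J_h$. The Lipschitz condition holds because $\mathbf h$ is $C^2$ and $X$ is compact. Lemma~\ref{lem:main} and Eq.~\eqref{eq:msf} give (a).

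The $i$th exterior power of the propagator solves a linear equation whose generator depends linearly on the original generator. That equation is again of the form~\eqref{eq:linear}, with the same signal $\xi$, and its top exponent is $\lambda_1(\eps)+\dots+\lambda_i(\eps)$. By Lemma~\ref{lem:main}, each of these sums converges in mean to $\bar\lambda_1+\dots+\bar\lambda_i$. Taking differences proves (b).

Finally, an irreducible finite continuous-time chain is mixing. Its product with an ergodic flow is ergodic, so the exponents are almost surely constant.
\end{proof}

The tensor-product form of Eq.~\eqref{eq:transverse} is needed only for Eq.~\eqref{eq:msf}. Suppose that interactions of several orders coexist, or that hyperedges have several heads, and that each coupling term is $C^2$ and vanishes on the synchronization manifold. The transverse equation is then still affine in the weights. If the vector of weights satisfies (H1) and (H2), the same proof gives convergence of all the exponents to those of the averaged system.

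\section{Application to a periodically reversed hyperring}
\label{sec:periodic}

We now ask whether (H2) can be removed. Suppose first that the synchronous solution is a limit cycle, as in the Stuart--Landau examples of Ref.~\cite{SCG}. Under fast periodic switching, the propagator over each turn of the cycle is uniformly close to the averaged monodromy matrix, and the exponents converge by the usual invariant-cone argument. A counterexample therefore needs aperiodic motion.

We use two balanced directed hyperrings of the kind introduced in Ref.~\cite{SCG}, with $N=7$ and $d=3$. Label the nodes modulo $7$. The hyperring $\mathcal H_\pm$ has, for each $\ell$, one hyperedge of unit weight with head $\ell$ and tail $\{\ell\pm1,\ell\pm2,\ell\pm4\}$. A \emph{reversal schedule} is a $1$-periodic function $\xi(t)\in\{-1,1\}$ with mean zero and finitely many jumps per period. Its phase is arbitrary. The active hyperring at time $t$ is $\mathcal H_+$ or $\mathcal H_-$ according to the sign of $\xi(t/\eps)$.

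\begin{theorem}
\label{thm:periodic}
There exist $C^\infty$ functions $\mathbf f$ and $\mathbf h$, a compact invariant set $X$ of $\mathbf f$, an ergodic measure $m$ on $X$, and a constant $c>0$, with the following properties for $\mu=1$. The set $X$ attracts a neighborhood, and $m$ gives the time averages of Lebesgue-almost every orbit in that neighborhood. Moreover:
\begin{itemize}
\item[\emph{(a)}] On every static directed hypergraph with $N=7$, $d=3$ and total weight $7$, the top transverse exponent is at least $c$. It equals $c$ on $\mathcal H_+$, on $\mathcal H_-$, and on all their weighted averages.
\item[\emph{(b)}] For every reversal schedule there is $\eps^*>0$ such that, for all $\eps\in(0,\eps^*)$ and $m$-almost every $x$, the propagator $\Phi_\eps$ of Eq.~\eqref{eq:transverse} satisfies
\[
\limsup_{t\to\infty}\frac1t\log\|\Phi_\eps(t,0)\|\le-c .
\]
\item[\emph{(c)}] For every switching between $\mathcal H_+$ and $\mathcal H_-$ that satisfies \emph{(H1)} and \emph{(H2)}, one has $\lambda_1(\eps)\to c$ in mean. This includes any jittered version of a reversal schedule.
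\end{itemize}
\end{theorem}

Part (c) follows from (a) and Theorem~\ref{thm:random}. The rest of this section proves (a) and (b). Stability will come from rare exchanges of a fast and a slow direction, the mechanism of Refs.~\cite{Kifer,Bochi}. The difficulty is to make one fixed smooth oscillator produce these exchanges at every high frequency, with the switching as the only perturbation.

\subsection{The model}

\emph{The aperiodic motion.} Let $\mathbb T^2=\R^2/\mathbb Z^2$, and write $|y|$ for the distance from $y\in\mathbb T^2$ to $0$. The vector $\alpha=(2^{1/3},2^{2/3})$ is badly approximable~\cite{Schmidt}: there is $c_0>0$ such that
\begin{equation}
\label{eq:dioph}
|k\alpha|\ge c_0k^{-1/2},\qquad k\ge1 .
\end{equation}
The numbers $1,2^{1/3},2^{2/3}$ are rationally independent, so rotation by $k\alpha$ is ergodic for every $k\ge1$.

Let $M$ be $\mathbb T^2\times[0,4]$ with $(y,4)$ identified with $(y+\alpha,0)$. This is a three-torus. On $M$ consider the flow
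\[
\dot y=0,\qquad \dot s=\rho(y,s).
\]
The speed $\rho$ is smooth, is $2$-periodic in $s$, and equals $1$ for $s\in[3/4,9/4]$. It is positive except at $(0,1/2)$ and $(0,5/2)$, and near the first of these points it equals $|y|^2+(s-1/2)^2$. Flows with such stagnation points are known as Stepanoff flows~\cite{Oxtoby}.

Fix a smooth function $g$ supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$, and set
\[
\Theta(y)=\int_0^1\frac{g(s)}{\rho(y,s)}\,ds .
\]
For small $s_0$ we have $\int_{-s_0}^{s_0}(|y|^2+u^2)^{-1}du=\pi/|y|-2|y|^{-1}\arctan(|y|/s_0)$. Hence $\Theta(y)-\pi/|y|$ is smooth near $y=0$. The return time to the section $s=0$ is $2\Theta(y)$ plus a constant, so it has a finite mean $\bar T$ over $\mathbb T^2$. The return map is the rotation by $\alpha$. Consequently the normalized measure $m\propto dy\,ds/\rho$ is invariant, ergodic, and equivalent to volume.

\emph{An amplifier.} Define
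\begin{equation}
\mathbf H=\begin{pmatrix}2&0\\0&1\end{pmatrix},\qquad
\mathbf E=\begin{pmatrix}-1&-1\\1&1\end{pmatrix},\qquad
\mathbf G=\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\end{equation}
Then $\mathbf E^2=0$, $\mathbf{GE}=\mathbf E$ and $\mathbf{EG}=0$, so that
\begin{equation}
\label{eq:amplify}
e^{\Theta\mathbf G}\big(\mathbf I+e^{-\Theta}u\,\mathbf E\big)e^{-\Theta\mathbf G}=\mathbf I+u\mathbf E .
\end{equation}
The matrix $\mathbf I+\mathbf E$ sends the first coordinate axis, which is the fast direction of $\mathbf H$, onto the second.

Let $\psi(t)$ be proportional to $\exp[-1/(t(1-t))]$ on $(0,1)$, zero elsewhere, and of integral one. This function is of Gevrey class $2$, so its Fourier transform satisfies
\begin{equation}
\label{eq:gevrey}
|\widehat\psi(\omega)|\le Ce^{-c'|\omega|^{1/2}}
\end{equation}
for some $C,c'>0$. Put $\psi_h(t)=\psi(t/h)/h$, and define on $M$
\begin{equation}
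\mathbf G_0(y,s)=[g(s-2)-g(s)]\,\mathbf G+\psi(s-3)\log\mathbf H .
\end{equation}
Over the four stages $s\in[0,1]$, $[1,2]$, $[2,3]$, $[3,4]$, the propagators of $\mathbf G_0$ are $e^{-\Theta\mathbf G}$, $\mathbf I$, $e^{\Theta\mathbf G}$ and $\mathbf H$, respectively.

\emph{The pulses.} The coupling will act during the second stage. Let $h_j=8^{-j^2}$. Let $\chi$ be smooth, with values in $[0,1]$, supported in $(1/2,1)$, and equal to $1$ on $[2/3,3/4]$. For each of the eight indices $\iota=(p,q,\varsigma)\in\{0,1\}\times\{0,1\}\times\{-1,1\}$, set
\begin{equation}
\label{eq:pulses}
b_\iota(y,s)=\varsigma\,e^{-\Theta(y)}\sum_{\substack{j\ge2\\ j\equiv p\ (\mathrm{mod}\ 2)}}\chi(2^j|y|)\,\big[\psi_{h_j}(s-1-qh_j)-\psi(s-1)\big].
\end{equation}
The terms have disjoint supports. The $C^k$ norm of the $j$th term is at most $C_k\,e^{-\pi2^j}4^{jk}8^{(k+1)j^2}$, which is summable in $j$. Thus $b_\iota$ is $C^\infty$. It is supported in $s\in[1,2]$, where $s$ advances at unit speed, and
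\begin{equation}
\label{eq:zeromean}
\int_1^2b_\iota(y,s)\,ds=0 .
\end{equation}

\emph{The oscillator.} Embed $M$ in $\R^6$ as a product of three unit circles. Near $M$, let the three angles follow the flow above and let each radius obey $\dot\varrho=1-\varrho$. Extend this vector field smoothly to a field $\mathbf F$ on $\R^6$. Extend $\mathbf G_0$ and the $b_\iota$ to smooth functions with compact support.

A node has state $(x,Z)\in\R^6\times(\mathbb C^2)^{\otimes8}$, with one tensor factor for each index $\iota$. A superscript $(\iota)$ indicates that a $2\times2$ matrix acts on that factor. Define
\begin{align}
\mathbf f(x,Z)&=\Big(\mathbf F(x),\ \Big[\sum_\iota\mathbf G_0(x)^{(\iota)}-\nu\Big]Z\Big),\\
\mathbf h_0(x,Z)&=\Big(\kappa x,\ \Big[\frac{i}{\sqrt7}\sum_\iota b_\iota(x)\mathbf E^{(\iota)}-\kappa'\Big]Z\Big).
\end{align}
Take for $\mathbf h$ any smooth function of three node states that equals $\mathbf h_0$ when they coincide. Choose $\nu$ larger than both $8\sup\|\mathbf G_0\|$ and $8\log2/\bar T$. Then $X=M\times\{0\}$ attracts a neighborhood. Since $m$ is ergodic and equivalent to volume on $M$, it gives the time averages of almost every nearby orbit. The constants $\kappa,\kappa'>0$ are fixed below.

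\subsection{Spectral properties and static hypergraphs}

The Laplacians of $\mathcal H_\pm$ are circulant. With $\zeta=e^{2\pi i/7}$, their transverse eigenvalues are
\[
2\big(\zeta^{\pm k}+\zeta^{\pm2k}+\zeta^{\pm4k}-3\big),\qquad k=1,\dots,6 .
\]
Since $\zeta+\zeta^2+\zeta^4=(-1+i\sqrt7)/2$, each transverse Fourier mode of the switching hyperring has eigenvalue
\begin{equation}
\label{eq:eig}
\Lambda(t)=-7\pm i\sqrt7\,\xi(t/\eps),
\end{equation}
with a sign that depends only on the mode.

Along $Z=0$, the perturbations of $x$ and of $Z$ decouple. By Eq.~\eqref{eq:eig}, the transverse perturbations of $x$ grow at rate at most $\sup_M\|D\mathbf F\|-7\kappa$, for any signal $\xi$ with values in $[-1,1]$. In a mode with eigenvalue $\Lambda$, the perturbation of $Z$ solves
\begin{equation}
\label{eq:Z}
\dot Z=\Big[-\nu-\kappa'\Lambda+\sum_\iota\Big(\mathbf G_0+\frac{i\Lambda}{\sqrt7}\,b_\iota\mathbf E\Big)^{(\iota)}\Big]Z .
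\end{equation}
Its propagator is a scalar times a tensor product of eight $2\times2$ propagators.

Suppose that $\Lambda\in\mathbb C$ is constant. By Eq.~\eqref{eq:zeromean}, the pulses have no net effect. Each factor is therefore multiplied by exactly $\mathbf H$ at every return, and the top exponent of Eq.~\eqref{eq:Z} is
\begin{equation}
\label{eq:static}
\frac{8\log2}{\bar T}-\nu-\kappa'\operatorname{Re}\Lambda .
\end{equation}
The same holds with $i$ replaced by $-i$ in Eq.~\eqref{eq:Z}, which accounts for the other half of the complexified real system.

In the next subsection we obtain a constant $c_1>0$ that depends only on $c_0$. Set
\[
c=\frac{c_1\log2}{9\bar T}.
\]
Choose $\kappa'>0$ so that~\eqref{eq:static} equals $c$ when $\operatorname{Re}\Lambda=-7$. Choose $\kappa$ so that $\sup_M\|D\mathbf F\|-7\kappa\le-c$. Then $\mathcal M(\Lambda)\ge c$ for $\operatorname{Re}\Lambda\le-7$, with equality for $\operatorname{Re}\Lambda=-7$.

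A static hypergraph with $d=3$ and total weight $7$ has $\operatorname{tr}\mathbf L=-42$. One of its six transverse eigenvalues thus has real part at most $-7$. For weighted averages of $\mathcal H_\pm$, all six have real part $-7$. This proves part (a).

\subsection{Periodic switching}

Insert Eq.~\eqref{eq:eig} into Eq.~\eqref{eq:Z}. The scalar factor has modulus $e^{(7\kappa'-\nu)t}$, and $i\Lambda/\sqrt7=-i\sqrt7\mp\xi(t/\eps)$. The constant term drops out by Eq.~\eqref{eq:zeromean}. By Eq.~\eqref{eq:amplify}, a return that starts at $(y,0)$ multiplies the factor $\iota$ by $\mathbf H(\mathbf I+u_\iota\mathbf E)$, where
\begin{equation}
\label{eq:u}
u_\iota=\mp\varsigma\sum_{k\equiv p}\chi(2^k|y|)\int_0^1\big[\psi_{h_k}(t-qh_k)-\psi(t)\big]\,\xi\Big(\frac{t_0+t}{\eps}\Big)dt .
\end{equation}
Here $t_0$ is the time at which the second stage begins. We always have $|u_\iota|\le2$.

Let $\vartheta$ be the shortest time between two jumps of $\xi$. For small $\eps$, let $j$ be the least integer with $2h_j\le\vartheta\eps$. Then $j\to\infty$ as $\eps\to0$, and $\eps<2h_{j-1}/\vartheta$. Constants below may depend on $\vartheta$, but not on $\eps$ or $t_0$.

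\emph{Wide pulses average out.} If $h\ge h_{j-2}$, then $h/\eps\ge\vartheta\,8^{2j-3}/2$. Expand $\xi$ in a Fourier series, which has no constant term, and apply Eq.~\eqref{eq:gevrey}. The integral of $\xi(\cdot/\eps)$ against any translate of $\psi_h$ is then at most $C\exp(-c''8^j)$ in modulus, for some $c''>0$. If $|y|\ge2^{1-j}$, only indices $k\le j-2$ contribute to Eq.~\eqref{eq:u}. Hence
\begin{equation}
\label{eq:small}
|u_\iota|\le e_j:=2C\exp(-c''8^j)\qquad\text{for all $\iota$, if }|y|\ge2^{1-j}.
\end{equation}

\emph{A narrow pulse sees a constant signal.} Let $P_j=\{y:2/3\le2^j|y|\le3/4\}$. The interval $(t_0,t_0+2h_j)$ contains at most one jump of $\xi(\cdot/\eps)$, so the signal is constant on one of its two halves. Choose $q$ to select that half, choose $p\equiv j$, and choose the appropriate sign $\varsigma$. This gives
\begin{equation}
\label{eq:one}
|u_\iota-1|\le e_j\qquad\text{for at least one $\iota$, if }y\in P_j .
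\end{equation}

\emph{Blocks of returns.} Group the returns into blocks of length $n_j=3\lfloor c_0^24^j/48\rfloor$. By Eq.~\eqref{eq:dioph}, a block contains at most one return with $|y|<2^{1-j}$. Since $\|\mathbf E\|=2$ and $n_je_j\to0$, the product over a block has norm at most
\[
5\cdot2^{n_j}(1+2e_j)^{n_j}\le6\cdot2^{n_j}
\]
in each factor, for large $j$.

Call a block \emph{successful} if it visits $P_j$ at a position $k$ with $n_j/3\le k<2n_j/3$, positions being counted from $0$. By Eqs.~\eqref{eq:small} and~\eqref{eq:one}, the product in one of the factors then differs by at most $Cn_je_j2^{n_j}$ from
\begin{equation}
\mathbf H^{n_j-k}(\mathbf I+\mathbf E)\mathbf H^{k}=\begin{pmatrix}0&-2^{n_j-k}\\2^k&2\end{pmatrix}.
\end{equation}
As $n_j=O(4^j)$, we have $n_je_j2^{n_j/3}\to0$. The norm in that factor is therefore at most $C2^{2n_j/3}$.

The starting points of successful blocks form $n_j/3$ disjoint translates of $P_j$. Their total area is at least a constant $c_1>0$, depending only on $c_0$, for all large $j$. Rotation by $n_j\alpha$ is ergodic. For almost every $y$, the successful blocks thus have frequency at least $c_1$.

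The norm of a tensor product is the product of the norms. The growth rate of the eight factors, per return, is consequently at most
\[
8\log2-\frac{c_1}{3}\log2+\frac{C}{n_j}.
\]
The mean return time is $\bar T$. Almost surely, the duration of a block is negligible compared with the total elapsed time. Since the generator is bounded, the estimate passes to continuous time. Including the scalar factor, the growth rate of $Z$ is at most
\[
7\kappa'-\nu+\frac{8\log2}{\bar T}-3c+\frac{C}{n_j\bar T}=-2c+\frac{C}{n_j\bar T}.
\]
This is at most $-c$ for all sufficiently small $\eps$. The perturbations of $x$ also decay at rate at least $c$. This proves part (b) and completes the proof of Theorem~\ref{thm:periodic}.\hfill$\square$

\section{Conclusion}

We have examined whether a fast switching network has the same linear synchronization stability as its average. For switching that satisfies (H1) and (H2), it does, apart from the marginal case: the whole transverse Lyapunov spectrum converges in mean, over any ergodic synchronous motion on a compact set. For exactly periodic switching the known sufficient condition stands, but its converse fails. The discrepancy can persist at all high rates, and an arbitrarily small jitter removes it in the fast limit.

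Three limitations remain. We give no rate of convergence, and hence no estimate of $\eps^*$ in Theorem~\ref{thm:random}. The results concern exponents, and say nothing about nonlinear basins of attraction. Finally, the oscillator of Theorem~\ref{thm:periodic} is built for the purpose, has $518$ real variables, and is smooth but not analytic. We do not know whether periodic averaging can fail in the same way for an analytic oscillator, or for a classical chaotic model.

\appendix

\section{Proof of Lemma~\ref{lem:main}}
\label{app:lemma}

The use of blocks of logarithmic length follows Ledrappier and Young~\cite{LY}. Factoring out an invariant subspace of slower growth is in the spirit of Furstenberg and Kifer~\cite{FK}. The alternating sum over resampled windows is a decoupling device familiar from anticoncentration estimates~\cite{CTV}.

Write $\Phi_\eps(t,s)$ and $\bar\Phi(t,s)$ for the propagators of the switching and averaged systems along the orbit of $x$. Put $\bar\Phi_x(t)=\bar\Phi(t,0)$. Constants never depend on $\eps$.

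\subsection{Finite times and the upper bound}

For an integer $i\ge0$ let
\[
\delta_i=\sup_{0\le t\le1}\Big|\int_i^{i+t}\xi(s/\eps)\,ds\Big| .
\]
Divide $[i,i+1]$ into $K=\lceil\eps^{-1/2}\rceil$ equal pieces and apply (H1) to each. This gives
\begin{equation}
\label{eq:delta}
\E\,\delta_i\le C/K+C(K\eps)^\beta\le C\eps^{\beta/2}.
\end{equation}
By variation of constants,
\[
\Phi_\eps(t,s)-\bar\Phi(t,s)=\sum_a\int_s^t\xi_a(u/\eps)\,\bar\Phi(t,u)\mathbf B_a(\varphi_ux)\Phi_\eps(u,s)\,du .
\]
On unit intervals, the matrix multiplying $\xi_a$ is bounded and Lipschitz in $u$, with uniform constants. Integration by parts yields
\begin{equation}
\label{eq:close}
\|\Phi_\eps(t,s)-\bar\Phi(t,s)\|\le C\delta_i,\qquad i\le s\le t\le i+1 .
\end{equation}

Fix an integer $t\ge1$. By submultiplicativity and Birkhoff's theorem, $\lambda(\eps)$ is at most the conditional expectation of $t^{-1}\log\|\Phi_\eps(t,0)\|$ given the invariant $\sigma$-field of the time-$t$ shift. Therefore
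\[
\E[(\lambda(\eps)-\lambda)_+]\le\E\big|t^{-1}\log\|\Phi_\eps(t,0)\|-\lambda\big| .
\]
Let $\eps\to0$, using Eqs.~\eqref{eq:delta} and~\eqref{eq:close}, and then let $t\to\infty$. The right side tends to zero, which proves the first assertion.

To prove the second, it now suffices to show under (H1) and (H2) that
\begin{equation}
\label{eq:goal}
\liminf_{\eps\to0}\E\,\lambda(\eps)\ge\lambda .
\end{equation}

\subsection{Lyapunov norms and an invariant subspace}

Let $U(x)$ be the top Oseledets space of the averaged system, and let $S(x)$ be the sum of the other Oseledets spaces. Let $\pi(x)$ be the projection onto $U(x)$ along $S(x)$. Denote by $\lambda'<\lambda$ the next exponent, or put $\lambda'=\lambda-1$ if $S(x)=0$. Fix $\eta,\gamma\in(0,1)$ with $5\eta<\lambda-\lambda'$.

We use the Oseledets--Pesin reduction theorem~\cite[Theorem S.2.10]{KH}. It provides measurable norms $\|\cdot\|_x$ and a measurable function $R\ge1$ such that, for almost every $x$,
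\begin{gather}
R(x)^{-1}|v|\le\|v\|_x\le R(x)|v|,\qquad
\|v\|_x=\max\{\|\pi v\|_x,\|v-\pi v\|_x\},\qquad
\lim_{i\to\infty}\frac{\log R(\varphi_ix)}{i}=0,\label{eq:norms}\\
\|\bar\Phi_x(1)v\|_{\varphi_1x}\ge e^{\lambda-\eta}\|v\|_x\quad(v\in U(x)),\qquad
\|\bar\Phi_x(1)v\|_{\varphi_1x}\le e^{\lambda'+\eta}\|v\|_x\quad(v\in S(x)).\label{eq:rates}
\end{gather}
Define the cone $\mathcal C(x)=\{v:\|v-\pi v\|_x\le\|\pi v\|_x\}$.

For $t>0$ and $\zeta\in\R^r$ put
\[
\widetilde{\mathbf B}_x(t,\zeta)=\bar\Phi_x(t)^{-1}\Big[\sum_a\zeta_a\mathbf B_a(\varphi_tx)\Big]\bar\Phi_x(t).
\]
A \emph{word} $W$ of length $j\ge0$ consists of rational times $0<t_1<\dots<t_j$ and standard basis vectors $e_{a_1},\dots,e_{a_j}$ of $\R^r$. Its matrix is
\[
W(x)=\widetilde{\mathbf B}_x(t_j,e_{a_j})\cdots\widetilde{\mathbf B}_x(t_1,e_{a_1}),
\]
with the identity for the empty word. Define the measurable subspace
\begin{equation}
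\mathcal Z(x)=\bigcap_W\ker\big(\pi(x)W(x)\big)\subset S(x).
\end{equation}
By continuity, allowing real times would give the same subspace.

We claim that, for almost every $x$, every signal and every integer $i\ge0$,
\begin{equation}
\label{eq:invariant}
\Phi_\eps(i,0)\,\mathcal Z(x)=\mathcal Z(\varphi_ix).
\end{equation}
Indeed, $\Phi_\eps(i,0)=\bar\Phi_x(i)\Psi$, where $\Psi$ is the Peano--Baker series of $\widetilde{\mathbf B}_x(t,\xi(t/\eps))$ on $[0,i]$. If $W^{+}$ is the word $W$ with its times increased by $i$, then
\[
\pi(\varphi_ix)W(\varphi_ix)\Phi_\eps(i,0)=\bar\Phi_x(i)\,\pi(x)W^{+}(x)\Psi .
\]
Each term of $W^+(x)\Psi$ is an integral of linear combinations of words with increasing real times. The right side therefore annihilates $\mathcal Z(x)$, which gives one inclusion in Eq.~\eqref{eq:invariant}. It follows that $\dim\mathcal Z(\varphi_ix)\ge\dim\mathcal Z(x)$. Since $m$ is invariant, the dimensions agree almost everywhere, and the claim follows.

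\subsection{Choice of constants}

Every unit vector $v\perp\mathcal Z(x)$ satisfies $\pi(x)W(x)v\ne0$ for some word. There are countably many words, and the unit sphere is compact. We can thus find a finite set $\mathcal W$ of words, a number $\sigma\in(0,1)$, and a set $X'$ with $m(X')\ge1-\gamma$, such that
\begin{equation}
\label{eq:list}
R(x)\le\sigma^{-1},\qquad \max_{W\in\mathcal W}|\pi(x)W(x)v|\ge\sigma
\qquad\text{for all }x\in X'\text{ and unit }v\perp\mathcal Z(x).
\end{equation}
Let $q\ge1$ bound the lengths of these words. By (H2), choose $w>0$ and $p\in(0,1]$ such that
\begin{equation}
\label{eq:cov}
\Prob(\Sigma_w\ge p\mathbf I)\ge1-\frac{\gamma}{q|\mathcal W|}.
\end{equation}

Consider vectors of the form
\begin{equation}
\label{eq:Q}
Q=\widetilde{\mathbf B}_x(t_j,\zeta_j)\cdots\widetilde{\mathbf B}_x(t_1,\zeta_1)\,v,
\end{equation}
where $x\in X'$, $|v|=1$, the times come from a word in $\mathcal W$, and $|\zeta_i|\le2w\sup|\xi|$. There is a constant $C_1$ such that $|Q|\le C_1$ and $|\pi(x)Q|\le C_1$. Put $\sigma_1=\sigma(p^q/2)^{1/2}$.

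By Eqs.~\eqref{eq:norms} and~\eqref{eq:rates}, we can fix an integer $\tau$, larger than all the times in $\mathcal W$, with the following property. Whenever $|\pi(x)Q|\ge\sigma_1$, the vector $Q'=\bar\Phi_x(\tau)Q$ satisfies
\begin{equation}
\label{eq:halfcone}
\|Q'-\pi Q'\|_{\varphi_\tau x}\le\tfrac12\|\pi Q'\|_{\varphi_\tau x},\qquad
\|\pi Q'\|_{\varphi_\tau x}\ge\sigma\sigma_1e^{(\lambda-\eta)\tau}.
\end{equation}

Finally, divide time into blocks $[kT,(k+1)T]$ of length
\begin{equation}
\label{eq:T}
T=\big\lceil(q+1)\eta^{-1}\log(1/\eps)\big\rceil ,
\end{equation}
and write $x_k=\varphi_{kT}x$. From now on $\eps$ is sufficiently small in terms of all the preceding constants.

\subsection{Regular blocks preserve alignment}

Call a block \emph{regular} if $\delta_i\le\eps^{\beta/4}$ on each of its unit intervals and $R(\varphi_ix)\le\eps^{-\beta/16}$ at each of its integer times. By stationarity, the probability $\omega(\eps)$ that a block is irregular does not depend on $k$. Equations~\eqref{eq:delta} and~\eqref{eq:norms}, together with $T=O(\log(1/\eps))$, give $\omega(\eps)\to0$.

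On a regular block, each unit-time propagator differs from the averaged one by $O(\eps^{\beta/8})$ in the Lyapunov norms. Let $u$ and $s$ be the norms of the $U$ and $S$ components of a solution at an integer time. One step later they satisfy
\[
u'\ge e^{\lambda-\eta}u-C\eps^{\beta/8}\max\{u,s\},\qquad
s'\le e^{\lambda'+\eta}s+C\eps^{\beta/8}\max\{u,s\}.
\]
For small $\eps$ this has two consequences on a regular block.
\begin{itemize}
\item[(C1)] A solution that is in the cone at an integer time remains in it at later integer times. Its $U$ component grows by at least $e^{\lambda-2\eta}$ per step.
\item[(C2)] A solution that is outside the cone at the end of the block was outside it at all earlier integer times. Its Lyapunov norm has grown by at most $e^{\lambda'+2\eta}$ per step.
\end{itemize}

Choose measurably a unit vector $z_0\in U(x)$, and put
\[
z_k=\Phi_\eps(kT,0)z_0,\qquad D_k=\operatorname{dist}\big(z_k,\mathcal Z(x_k)\big).
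\]
By Eq.~\eqref{eq:invariant}, $D_k>0$ and
\begin{equation}
\label{eq:crude}
D_{k+1}\ge e^{-C_2T}D_k,\qquad D_k\le\|\Phi_\eps(kT,0)\|\,D_0,
\end{equation}
where $C_2$ is a bound for the generator in Eq.~\eqref{eq:linear}.

Let $\mathcal A_k$ be the event $z_k\in\mathcal C(x_k)+\mathcal Z(x_k)$, which we call \emph{alignment}. Since $\pi$ vanishes on $\mathcal Z$, we always have $\|\pi z_k\|_{x_k}\le R(x_k)D_k$. On $\mathcal A_k$ we also have $D_k\le R(x_k)\|\pi z_k\|_{x_k}$.

Suppose that $\mathcal A_k$ occurs and that block $k$ is regular. By (C1) and Eq.~\eqref{eq:invariant}, $\mathcal A_{k+1}$ occurs, and
\begin{equation}
\label{eq:gain}
D_{k+1}\ge\eps^{\beta/8}e^{(\lambda-2\eta)T}D_k\ge e^{(\lambda-3\eta)T}D_k .
\end{equation}
In particular,
\begin{equation}
\label{eq:exit}
\Prob(\mathcal A_k\cap\mathcal A_{k+1}^c)\le\omega(\eps).
\end{equation}

\subsection{Resampling restores alignment}

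We next prove that there is $C_3$, independent of $k$ and $\eps$, such that
\begin{equation}
\label{eq:entry}
\Prob(\mathcal A_k^c)\le2\gamma+C_3\big[\Prob(\mathcal A_k^c\cap\mathcal A_{k+1})+\omega(\eps)\big].
\end{equation}

Measure time from the start of block $k$. Let $v$ be the normalized orthogonal projection of $z_k$ on $\mathcal Z(x_k)^\perp$. It is determined by $x$ and the past of the switching.

Fix $W\in\mathcal W$, with times $t_1<\dots<t_j$. For small $\eps$, the windows $(t_i,t_i+\eps w)$ are disjoint and lie in $(0,\tau)$. Let $\mathcal G$ be the $\sigma$-field generated by $x$ and by the driver outside these windows. By the Markov property, the pieces of the driver inside the windows are conditionally independent given $\mathcal G$. Each piece has the conditional law given its two endpoints. Let $\Sigma^{(i)}$ be the conditional covariance of the integral of $\xi$ over the $i$th window, in the fast time variable. It has the same law as $\Sigma_w$.

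Define the $\mathcal G$-measurable event
\[
F_W=\mathcal A_k^c\cap\{x_k\in X'\}\cap\{|\pi(x_k)W(x_k)v|\ge\sigma\}\cap\bigcap_{i\le j}\{\Sigma^{(i)}\ge p\mathbf I\}.
\]
Equations~\eqref{eq:list} and~\eqref{eq:cov} give
\begin{equation}
\label{eq:cover}
\Prob(\mathcal A_k^c)\le2\gamma+\sum_{W\in\mathcal W}\Prob(F_W).
\end{equation}

Given $\mathcal G$, draw an independent second copy of the driver in each window. For $b\in\{0,1\}^j$, use the second copy in exactly those windows with $b_i=1$, and denote the resulting propagator by $\Phi_\eps^b$. Jointly with $x$, each of these $2^j$ drivers has the same law as the original one. All of them have the same past before the block.

Let $\zeta_i$ be the integral of $\xi$ over the $i$th window in the first copy minus that in the second, in fast time. Given $\mathcal G$, the $\zeta_i$ are independent and centered, with covariances $2\Sigma^{(i)}$. Form $Q$ as in Eq.~\eqref{eq:Q}, at the point $x_k$.

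The vector $\pi(x_k)Q$ is multilinear in $\zeta_1,\dots,\zeta_j$, and one of its coefficients is $\pi(x_k)W(x_k)v$. The tensor $\zeta_1\otimes\dots\otimes\zeta_j$ has conditional covariance $\bigotimes_i2\Sigma^{(i)}$ when $j\ge1$, and $Q=v$ when $j=0$. On $F_W$ we therefore have $\E[\,|\pi Q|^2\,|\,\mathcal G]\ge p^q\sigma^2=2\sigma_1^2$. Since $|\pi Q|\le C_1$,
\begin{equation}
\label{eq:PZ}
\Prob\big(|\pi Q|\ge\sigma_1\,\big|\,\mathcal G\big)\ge p_1:=\sigma_1^2/C_1^2\qquad\text{on }F_W .
\end{equation}

Suppose that $F_W$ occurs, that $|\pi Q|\ge\sigma_1$, and that the block is regular for all $2^j$ drivers. We show that one of these drivers produces alignment at the end of the block. Consider
\[
V(t)=\sum_{b\in\{0,1\}^j}(-1)^{b_1+\dots+b_j}\,\Phi_\eps^b(t,0)\,v .
\]
At time $\tau$ this sum factors exactly: in the product of propagators, the propagator across each window is replaced by the difference of its two versions. By the Lipschitz assumption, that difference is
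\[
\eps\sum_a\zeta_{i,a}\mathbf B_a(\varphi_{t_i}x_k)+O(\eps^2).
\]
Between the windows, Eq.~\eqref{eq:close} allows us to replace $\Phi_\eps$ by $\bar\Phi$ with an error $O(\eps^{\beta/4})$. Hence
\begin{equation}
V(\tau)=\eps^j\big[\bar\Phi_{x_k}(\tau)Q+O(\eps^{\beta/4})\big].
\end{equation}
In the Lyapunov norm the error inside the bracket is $O(\eps^{3\beta/16})$. By Eq.~\eqref{eq:halfcone}, $V(\tau)$ lies in the cone and has norm at least $c_2\eps^q$, for a constant $c_2>0$.

After time $\tau$ all the drivers agree, so $V$ solves their common equation. Property (C1) gives
\[
\|V(T)\|_{x_{k+1}}\ge c_2\,\eps^qe^{(\lambda-2\eta)(T-\tau)} .
\]
If all the vectors $\Phi^b_\eps(T,0)v$ were outside the cone, (C2) would give
\[
\|V(T)\|_{x_{k+1}}\le2^q\sigma^{-1}e^{(\lambda'+2\eta)T}.
\]
Together these bounds would keep $\eps^qe^{(\lambda-\lambda'-4\eta)T}$ below a constant. By Eq.~\eqref{eq:T}, however, this quantity is at least $1/\eps$. Thus, for small $\eps$, some $\Phi^b_\eps(T,0)v$ lies in the cone. Since $z_k\in D_kv+\mathcal Z(x_k)$, the event $\mathcal A_k^c\cap\mathcal A_{k+1}$ occurs for that driver.

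Each driver has the original law. A union bound and Eq.~\eqref{eq:PZ} now give
\[
p_1\Prob(F_W)\le2^q\big[\Prob(\mathcal A_k^c\cap\mathcal A_{k+1})+\omega(\eps)\big].
\]
With Eq.~\eqref{eq:cover}, this proves Eq.~\eqref{eq:entry} with $C_3=2^q|\mathcal W|/p_1$.

\subsection{The lower bound}

Along any trajectory, the numbers of entries into alignment and of exits from it differ by at most one. By Eq.~\eqref{eq:exit},
\[
\sum_{k<K}\Prob(\mathcal A_k^c\cap\mathcal A_{k+1})\le1+K\omega(\eps).
\]
Averaging Eq.~\eqref{eq:entry} over $k$, we obtain
\[
\limsup_{K\to\infty}\frac1K\sum_{k<K}\Prob(\mathcal A_k^c)\le2\gamma+2C_3\,\omega(\eps).
\]
Use Eq.~\eqref{eq:gain} on the regular blocks that start in alignment, and Eq.~\eqref{eq:crude} on all the others. As $\lambda\le C_2$, this gives
\[
\E\,\lambda(\eps)\ge\liminf_{K\to\infty}\frac{\E\log(D_K/D_0)}{KT}
\ge\lambda-3\eta-2C_2\big[2\gamma+(2C_3+1)\,\omega(\eps)\big].
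\]
Let $\eps\to0$, and then let $\gamma,\eta\to0$. The constant $C_2$ depends on neither $\gamma$ nor $\eta$, so Eq.~\eqref{eq:goal} follows. This completes the proof of Lemma~\ref{lem:main}.\hfill$\square$

\section{Verification of the hypotheses for the three protocols}
\label{app:examples}

For Markov switching, take $Y_t$ to be the chain itself. Its correlations decay exponentially, so (H1) holds with $\beta=1/2$. Fix $w>0$ and the two endpoints. With positive conditional probability, the path follows a prescribed finite sequence of jumps that visits every state. On this event the occupation times have a density on their simplex. Thus $\int_0^w\xi$ is not confined to any affine hyperplane of $\R^r$, and $\Sigma_w$ is nonsingular.

For the two clocked protocols, normalize the clock period to one. Let $Y_t$ consist of the phase of the clock and the random data of the current period. The integrals of $\xi$ over complete periods are independent, bounded and centered, which gives (H1) with $\beta=1/2$. Let $\Gamma$ be their common covariance matrix. If $w\ge3$, the window $[0,w]$ contains a complete period whose data are independent of $Y_0$, of $Y_w$, and of the other periods. Hence $\Sigma_w\ge\Gamma$.

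For blinking, $\Gamma$ is the covariance of $\xi$ itself, which is nonsingular by the choice of the basis $\mathbf K_a$. For jittered switching, the dwell times within a period have a density on their simplex, and $\Gamma$ is nonsingular as in the Markov case. This proves (H2).

\end{document}
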